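\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Blkdiag}{Blkdiag}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{Average-Case Optimality of Omega Scaling:\\
LSQR on Large, Well-Spread Matrices with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Key words and phrases:} $\kappa,\omega$-condition numbers, matrix
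balancing, LSQR, average-case analysis, Marchenko--Pastur law

{\bf AMS subject classifications:} 15A12, 60B20, 65F08, 65F10, 65F35

\begin{abstract}
Diagonal scalings are designed by minimizing a condition number, but they are
judged by the speed of an iterative method. Ghadimi, Jung, Sujanani,
Torregrosa-Bel\'en and Wolkowicz found experimentally that Sinkhorn--Knopp
balancing, which minimizes the $\omega$-condition number of a square matrix,
usually serves LSQR better than the scaling that minimizes $\kappa$. We prove
an average-case theorem that accounts for this.

Our matrices have prescribed absolute values and independent random signs.
After balancing, their entries must be uniformly small and no large submatrix
may be nearly zero. We measure the mean squared relative error of LSQR after a
fixed number $k$ of steps, with a Gaussian right-hand side for the scaled
system, as the dimensions grow proportionally. For every $k$, balancing
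asymptotically minimizes this error among all two-sided diagonal scalings,
including those chosen after seeing the signs. It is the only minimizer, up to
negligible changes. In the square case the optimal error is $1/(k+1)$.

For square Gaussian matrices we show that, with probability arbitrarily close
to one, $\kappa$-optimal scaling gives a strictly smaller condition number than
balancing and a strictly larger error at any fixed step. For square matrices
whose limiting singular value density is continuous and has no gaps, we show
that an excess factor in $\omega$ costs at least its square root in iterations,
as the tolerance tends to zero. The proofs rest on an extremal property of the
Marchenko--Pastur law.
\end{abstract}

\section{Introduction}

Scaling rows and columns is the cheapest way to precondition a linear system.
The scaling is normally selected through one of the two measures
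\[
\kappa(A)=\frac{\sigma_{\max}(A)}{\sigma_{\min}(A)},\qquad
\omega(A^TA)=\frac{\tr(A^TA)/n}{\det(A^TA)^{1/n}};
\]
see \cite{Sluis,Qu,Jam,Dogan} for the first and \cite{DW,Kaporin,GJSTW} for the
second. Ghadimi et al.\ \cite{GJSTW} compare them. They identify two-sided
$\omega$-optimal scaling with the balancing of row and column norms by the
Sinkhorn--Knopp iteration \cite{SK}. On most of their test problems LSQR
\cite{PS} needs fewer steps after balancing than after $\kappa$-optimal
scaling, although $\kappa$ is then larger. They conclude that $\omega$ is the
better guide to performance.

Convergence bounds in terms of $\kappa$ or $\omega$ cannot establish such a
conclusion. They are upper bounds, whereas showing that one scaling is best
requires a lower bound on the error for every other scaling. This paper
supplies such a lower bound in a random model. It has three parts.
\\(i): We show that the Marchenko--Pastur law gives the smallest conjugate
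gradient error, at every step, among all spectral laws that satisfy one
scale-invariant inequality.
\\(ii): We show that all scalings of a matrix in our model satisfy this
inequality asymptotically, and that balancing attains the extremal law.
\\(iii): We show that, for square Gaussian matrices, $\kappa$-optimal scaling
does not attain it.

We first define the error. Let $X$ be $m\times n$ with $m\ge n$, and let
$\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X^TX$. Let $\Pi_k$ be
the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. Put
\begin{equation}\label{eq:err}
\cE_k(X)=\E_\beta\,\min_{p\in\Pi_k}
\frac{\sum_i\beta_i^2\,p(\lambda_i)^2}{\sum_i\beta_i^2},
\qquad \beta\sim N(0,I_n).
\end{equation}
If $X$ has full column rank, this is exactly the mean of
$\|X(x_k-x_*)\|^2/\|Xx_*\|^2$. Here $b\sim N(0,I_m)$, $x_*$ minimizes
$\|b-Xx\|$, and $x_k$ is the $k$th LSQR iterate from $x_0=0$ in exact
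arithmetic. Like $\kappa$ and $\omega$, the quantity $\cE_k$ depends only on
the scaled matrix: each scaled system is assessed in its own norm, with its own
isotropic right-hand side.

Next we define the model. Throughout, $A=A_n$ is an $m\times n$ matrix with
$m\ge n$ and $n/m\to\gamma\in(0,1]$. Its entries have deterministic absolute
values and independent, uniformly random signs. We assume that there are
deterministic positive diagonal matrices $C_0,D_0$ such that $B=C_0AD_0$ is
\emph{balanced}: its columns have norm $1$ and its rows have norm
$\sqrt{n/m}$. We use two further conditions.
\begin{itemize}
\item[{\bf A1}] (Small entries.) $\delta:=\max_{i,j}|b_{ij}|\to0$.
\item[{\bf A2}] (Mixing.) For each $\eps>0$ there is $c(\eps)>0$ such that, for
large $n$, every submatrix of $B$ with at least $\eps n$ rows and $\eps n$
columns has squared Frobenius norm at least $c(\eps)n$.
\end{itemize}
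We call $A$ \emph{well-spread} when both hold. Examples are dense matrices
whose absolute values lie between two positive constants, and sign matrices
supported on $d$-regular bipartite graphs with $d\to\infty$ and second singular
value $o(d)$. Arbitrary row and column factors may be applied to either.
Gaussian matrices with comparable variances are covered by conditioning on the
absolute values; see Lemma~\ref{lem:gauss}.

\subsection{Main Contributions}

Let
\begin{equation}\label{eq:rho}
\rho_k=\big(1+\gamma^{-1}+\dots+\gamma^{-k}\big)^{-1},
\end{equation}
so that $\rho_k=1/(k+1)$ for square matrices. In all statements $k$ is fixed
while $n\to\infty$.

First, Theorem~\ref{thm:main} shows that, under A1 and A2,
\[
\cE_k(B)\to\rho_k\quad\text{and}\quad
\inf_{C,D\succ0\ \mathrm{diagonal}}\cE_k(CAD)\to\rho_k
\quad\text{in probability.}
\]
The competing scalings may be arbitrarily ill-conditioned, and may depend on
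$k$ and on the signs. Thus one scaling, computed from the absolute values
alone, is asymptotically optimal at every step. A scaling that matches it at
even one step agrees with it, up to scalars and relative errors $o(1)$, in all
but $o(n)$ entries. Under A1 alone, the lower bound holds for further
preconditioners of $B$ that need not be diagonal, provided they have bounded
condition numbers and come from a family of metric entropy $o(n/\delta^2)$.

Second, Theorem~\ref{thm:omega} turns $\omega$ into a lower bound on the work.
Suppose that $\gamma=1$ and that the scaled matrices have a limiting singular
value density that is continuous and has no gaps. If the limiting law has
$\omega$ equal to $r$ times the optimal value, then for small tolerances LSQR
needs at least about $\sqrt r$ times as many steps as after balancing.

Third, Theorem~\ref{thm:kappa} shows that for square Gaussian matrices no
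scaling is nearly optimal for both $\kappa$ and $\cE_k$. This is the pattern
reported in the LSQR experiments of \cite{GJSTW}.

Section~\ref{sec:mp} proves the extremal property and is deterministic apart
from the right-hand side. Section~\ref{sec:omega} applies it to scaled
matrices, and Section~\ref{sec:kappa} treats $\kappa$-optimal scaling. The
results quoted from the literature are stated in Appendix~\ref{app}.

\subsection{Background; Preliminaries}

For square nonsingular $A$, balancing is a global minimizer of $\omega$.
Indeed, $(b_{ij}^2)$ is doubly stochastic, so the weighted AM--GM inequality
gives
\[
\frac1n\sum_{i,j}c_i^2b_{ij}^2d_j^2\ \ge\ \Big(\prod_ic_i\prod_jd_j\Big)^{2/n},
\]
and the ratio of the two sides is $\omega((CBD)^TCBD)/\omega(B^TB)$.

Earlier guarantees for normalization concern $\kappa$. Van der Sluis
\cite{Sluis} shows that Jacobi scaling of a positive definite matrix is within
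a factor $n$ of optimal. Jambulapati et al.\ \cite{Jam} show that it at worst
squares the optimal condition number, and that this can happen. Kaporin
\cite{Kaporin} bounds the number of conjugate gradient steps from above in
terms of $\omega$.

The upper bound $\rho_k$ for the balanced matrix is essentially known.
Conjugate gradients for Marchenko--Pastur spectra are analyzed in
\cite{DT,PT,PedS}, and Landa, Zhang and Kluger \cite{LZK} use Sinkhorn scaling
of a variance profile to produce that law. Our contribution is the lower bound
over all scalings and its case of equality.

Two ideas in the proofs are borrowed. Lemma~\ref{lem:res} uses the imaginary
part of the vector Dyson equation in the manner of Ajanki, Erd\H os and
Kr\"uger \cite{AEK}; see \cite{AltEK} for Gram matrices.
Lemma~\ref{lem:kernel} turns an analytic subordination into a Markov kernel, as
Biane \cite{Biane} does for free convolutions. Here the subordination comes
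from a bound on a transform, and the law need not be a free convolution.

\subsubsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\bullet$ for the Hadamard product. For a probability
measure $\mu$ on $[0,\infty)$, let $m_j(\mu)$ be its $j$th moment and let
\[
\psi_\mu(w)=\int\frac{\lambda}{w-\lambda}\,d\mu(\lambda)
\quad(w\in\mathbb C\setminus[0,\infty)),\qquad
V_k(\mu)=\inf_{p\in\Pi_k}\int p^2\,d\mu .
\]
A \emph{dilate} of $\mu$ is its image under $\lambda\mapsto c\lambda$, $c>0$.
Dilation does not change $V_k$. We let $\mu_X$ be the empirical law of the $n$
eigenvalues of $X^TX$, and we abbreviate $\psi_{\mu_X}$ to $\psi_X$. Finally,
$\pi_\gamma$ is the Marchenko--Pastur law with mean $1$ and support
$[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. It has no atoms, and
$m_2(\pi_\gamma)=1+\gamma$. Convergence of measures is weak convergence.

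\section{An Extremal Property of the Marchenko--Pastur Law}\label{sec:mp}

In this section we study probability measures $\mu$ on $[0,\infty)$, not
concentrated at $0$, that satisfy
\begin{equation}\label{eq:schur}
|\psi_\mu(w)|\le\gamma^{-1/2}\qquad\text{for all }w\notin[0,\infty).
\end{equation}
We show that $\pi_\gamma$ minimizes $V_k$ in this class. We then show that
the conclusion survives when \eqref{eq:schur} holds only approximately.

\subsection{A Kernel That Preserves Polynomials}

The function
\[
\Phi(\zeta)=\frac{(1+\zeta)(1+\gamma\zeta)}{\zeta}
=\frac1\zeta+1+\gamma+\gamma\zeta
\]
maps $0<|\zeta|<\gamma^{-1/2}$ conformally onto the complement of the support
of $\pi_\gamma$. The Marchenko--Pastur equation \cite{BS} says that its inverse
is $\psi_{\pi_\gamma}$. The orthonormal polynomials of $\pi_\gamma$ are given
by $P_0=1$, $P_1=(\lambda-1)/\sqrt\gamma$ and
\[
\sqrt\gamma\,P_{j+1}=(\lambda-1-\gamma)P_j-\sqrt\gamma\,P_{j-1},\qquad j\ge1 .
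\]
Hence $P_j(0)=(-\gamma^{-1/2})^j$ and
\begin{equation}\label{eq:mpvalue}
V_k(\pi_\gamma)=\Big(\sum_{j=0}^kP_j(0)^2\Big)^{-1}=\rho_k .
\end{equation}
The minimizer is unique. It is the $k$th orthogonal polynomial of
$\lambda\,d\pi_\gamma$, so it has $k$ positive roots.

\begin{lemma}\label{lem:kernel}
Let $\mu$ satisfy \eqref{eq:schur} and put $f=\Phi\circ\psi_\mu$. There are
probability measures $\mu_t$, $t>0$, on $[0,\infty)$ such that
\[
\psi_{\mu_t}=\frac t{f-t},\qquad \mu=\int\mu_t\,d\pi_\gamma(t).
\]
If $m_k(\mu)<\infty$ and $p$ is a polynomial of degree $k\ge1$, then there is a
polynomial $\tilde p$ of degree $k$ with $\tilde p(0)=p(0)$ and
$\int p\,d\mu_t=\tilde p(t)$ for $\pi_\gamma$-almost every $t$. For
$p(\lambda)=\lambda$ we have $\tilde p(t)=m_1(\mu)t$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_\mu$. We have $\im\psi<0$ in the upper half-plane,
$-1<\psi<0$ on the negative axis, and $\psi(w)\to0$ as $w\to-\infty$. By the
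maximum principle, \eqref{eq:schur} is strict. Therefore $f$ is analytic off
$[0,\infty)$, is negative on the negative axis, tends to $-\infty$ along it,
and satisfies
\[
\im f=(\gamma-|\psi|^{-2})\,\im\psi>0\qquad\text{when }\im w>0 .
\]
So $t/(t-f)$ maps the upper half-plane to itself, maps the negative axis into
$(0,1)$, and vanishes at $-\infty$. By (F1) it equals
$\int(\lambda-w)^{-1}d\tau_t(\lambda)$ for a positive measure $\tau_t$ on
$[0,\infty)$. Letting $w\uparrow0$ gives $\int\lambda^{-1}d\tau_t\le1$. Define
$\mu_t$ to be $\lambda^{-1}d\tau_t$, with the missing mass placed at $0$. Then
$\psi_{\mu_t}=t/(f-t)$, which is continuous in $t$, and
\[
\int\psi_{\mu_t}(w)\,d\pi_\gamma(t)=\psi_{\pi_\gamma}(f(w))=\psi(w).
\]
The transform determines a probability measure, so
$\mu=\int\mu_t\,d\pi_\gamma(t)$.

A law with a finite $k$th moment has transform
$\sum_{j=1}^km_jw^{-j}+o(|w|^{-k})$ as $w\to-\infty$. This applies to $\mu$,
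and hence to almost every $\mu_t$. The function
$1/f=\psi/((1+\psi)(1+\gamma\psi))$ then has an expansion of the same form,
with leading term $m_1(\mu)/w$. Compare coefficients in
$\psi_{\mu_t}=\sum_{l\ge1}(t/f)^l$. For $1\le j\le k$ we find that
$m_j(\mu_t)$ is a polynomial in $t$ with leading term $(m_1(\mu)t)^j$ and no
constant term.
\end{proof}

\begin{theorem}[Extremal property]\label{thm:extremal}
Let $\mu$ satisfy \eqref{eq:schur}, and let $k\ge1$ and $p\in\Pi_k$. Then
$\int p^2d\mu\ge\rho_k$. If equality holds, then $\mu$ is a dilate of
$\pi_\gamma$.
\end{theorem}

\begin{proof}
The numbers $\rho_k$ decrease strictly from $\rho_0=1$. So we may assume that
$p$ has degree exactly $k$ and that the integral is finite. Then
$m_{2k}(\mu)<\infty$. Lemma~\ref{lem:kernel}, Jensen's inequality and
\eqref{eq:mpvalue} give
\[
\int p^2d\mu=\iint p^2\,d\mu_t\,d\pi_\gamma(t)\ \ge\
\int\tilde p^{\,2}d\pi_\gamma\ \ge\ \rho_k .
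\]

Suppose that equality holds. Then $\tilde p$ is the minimizer for
$\pi_\gamma$, and for almost every $t$ the polynomial $p$ equals $\tilde p(t)$
on the support of $\mu_t$. Such a $\mu_t$ has finite support, so $f$ is
rational. It also has an atom $\lambda_t>0$. This is a pole of $t/(f-t)$, so
$f(\lambda_t)=t$. Thus $p=\tilde p\circ f$ at infinitely many points, and hence
identically. Comparing poles and degrees shows that $f$ is affine, with
$f(0)\le0$. Now $\tilde p(f(0))=p(0)=1$, while $\tilde p>1$ on the negative
axis. So $f(w)=cw$ for some $c>0$, and $\psi_\mu(w)=\psi_{\pi_\gamma}(cw)$.
\end{proof}

\subsection{Stability}

Call a sequence of probability measures $\nu_n$ on $[0,\infty)$
\emph{$\gamma$-bounded} if
\[
\limsup_{n\to\infty}\ \sup_{r>0}|\psi_{\nu_n}(re^{i\theta})|\le\gamma^{-1/2}
\qquad\text{for every }\theta\in(0,\pi).
\]
We assume neither tightness nor moment bounds, because a competing scaling can
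spread the spectrum over many orders of magnitude.

\begin{prop}\label{prop:stable}
Let $X_n$ have $n$ columns, let $\mu_{X_n}$ be $\gamma$-bounded, and let
$k\ge1$. Then $\liminf_n\cE_k(X_n)\ge\rho_k$. If $\cE_k(X_n)\to\rho_k$ along a
subsequence, then suitable dilates of $\mu_{X_n}$ converge to $\pi_\gamma$
along that subsequence.
\end{prop}

\begin{proof}
With probability tending to one, all partial sums of the numbers
$\beta_i^2/\|\beta\|^2-1/n$ are at most $n^{-1/4}$ in absolute value. By
\eqref{eq:err}, we can choose such a $\beta$ for which the law $\nu_n$, with
mass $\beta_i^2/\|\beta\|^2$ at $\lambda_i$, satisfies
\begin{equation}\label{eq:nu}
V_k(\nu_n)\le\cE_k(X_n)+o(1).
\end{equation}
The distribution functions of $\nu_n$ and $\mu_{X_n}$ differ by at most
$n^{-1/4}$. The total variation of
$\lambda\mapsto\lambda/(re^{i\theta}-\lambda)$ is finite and independent of
$r$. So $\nu_n$ is $\gamma$-bounded, and it suffices to prove both claims for
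$\nu_n$ and $V_k(\nu_n)$.

Pass to a subsequence on which $V_k(\nu_n)\to\ell\le\rho_k<1$. A minimizer
$p_n$ can be chosen with only positive real roots, namely the Ritz values, and
it is nonconstant for large $n$. Dilate $\nu_n$ so that the smallest root is
$1$. Along a further subsequence, $p_n\to p\in\Pi_k$, and the smallest root of
$p$ is $1$.

We claim that $\nu_n$ is tight. For $0<\theta\le1/2$,
\[
-\im\psi_{\nu_n}(re^{i\theta})
=\int\frac{\lambda r\sin\theta}{|re^{i\theta}-\lambda|^2}\,d\nu_n
\ \ge\ \frac{c}{\theta}\,\nu_n\big([(1-\theta)r,(1+\theta)r]\big),
\]
with an absolute constant $c>0$. So the intervals of this form around the roots
of $p_n$ have total mass $O(k\theta)+o(1)$. Outside them,
$|p_n(\lambda)|\ge\theta^{k-1}|\lambda-1|$. Since $\int p_n^2d\nu_n\le1$,
\[
\limsup_n\nu_n\big((L,\infty)\big)\le O(k\theta)+\theta^{2-2k}(L-1)^{-2}.
\]
Taking $\theta$ small and then $L$ large proves the claim.

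Let $\mu$ be a limit point. Fatou's lemma gives $\int p^2d\mu\le\ell<1$, so
$\mu$ is not concentrated at $0$. It satisfies \eqref{eq:schur}, since the
integrand defining $\psi$ is bounded and continuous. By
Theorem~\ref{thm:extremal}, $\ell=\rho_k$ and $\mu$ is a dilate of $\pi_\gamma$
with minimizer $p$. The smallest root of $p$ fixes the dilation factor, so all
limit points coincide.
\end{proof}

\section{$\omega$-Optimal Two-Sided Scaling}\label{sec:omega}

We now show that the spectra of the scalings of $A$ are $\gamma$-bounded.
Since $B$ is itself a scaling of $A$, we may scale $B$ instead. This section
has four parts.
\begin{itemize}
\item Section~\ref{sec:bounded} treats preconditioners of bounded norm.
\item Section~\ref{sec:wild} reduces arbitrary diagonal scalings to that case.
\item Section~\ref{sec:opt} proves the optimality theorem.
\item Section~\ref{sec:pred} bounds the loss in speed from below in terms of
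$\omega$.
\end{itemize}
We assume A1 throughout. In an expression such as $\E\psi_{PBQ}$, the
expectation is over the signs with $P$ and $Q$ held fixed.

\subsection{Preconditioners of Bounded Norm}\label{sec:bounded}

We begin with the usual moment computation.

\begin{lemma}\label{lem:mom}
Let $X=CBD$, where $C,D$ are deterministic diagonal matrices of norm $O(1)$.
Let $r_i$ and $c_j$ be the row and column sums of $X\bullet X$. Then
$\E m_l(\mu_X)=O(1)$ for each $l$, and
\[
m_1(\mu_X)=\frac1n\sum_jc_j,\qquad
\E m_2(\mu_X)=\frac1n\Big(\sum_ir_i^2+\sum_jc_j^2\Big)+O(\delta^2).
\]
Moreover, $\E m_l(\mu_B)\to m_l(\pi_\gamma)$ for each $l$.
\end{lemma}

\begin{proof}
Expand $\E\tr(X^TX)^l$ over closed walks of length $2l$ that start at a column
and alternate between columns and rows. Only walks that use each edge an even
number of times contribute. Their weight is a product of $l$ squared entries.
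Fix the shape of a walk and sum over its labels along a spanning tree. Bounded
row and column sums give $O(n)$, and each squared entry not used by the tree
gives a further factor $O(\delta^2)$.

Up to $O(\delta^2n)$, therefore, only trees with each edge traversed twice
remain. By the same estimate, their labels need not be distinct. This proves
the statements about $X$. For $X=B$, a tree with $j+1$ column vertices
contributes $n(n/m)^j$. This is its value when all entries have equal variance,
so the limiting moments are those of $\pi_\gamma$ \cite{BS}.
\end{proof}

To study $PBQ$ for invertible $P,Q$, put
\[
H=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad S=H\bullet H,\qquad
\Delta=\Blkdiag(P^T,Q),\qquad T=(\Delta\Delta^T)^{-1}.
\]
The row sums of $S$ are at most $1$. For $z=e^{i\vartheta}$ with
$0<\vartheta\le\pi/2$, let $R=R_T=(zT-H)^{-1}$. The nonzero eigenvalues of
$\Delta^TH\Delta$ are plus and minus the nonzero singular values of $PBQ$. Also
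$zI-\Delta^TH\Delta=\Delta^T(zT-H)\Delta$. It follows that
\begin{equation}\label{eq:trace}
\tr(HR)=2n\,\psi_{PBQ}(z^2).
\end{equation}

\begin{lemma}\label{lem:res}
Fix $\vartheta$ and $\eta>0$. Let $T\succeq\eta I$ be deterministic, and put
$G=\E R$ and $g=\diag(G)$. Then
\begin{equation}\label{eq:sd}
\E\tr(HR)=g^TSg+O(\delta n),\qquad |g^TSg|\le2\sqrt{mn}+O(\delta n),
\end{equation}
with constants that depend only on $\vartheta,\eta,\gamma$. The first formula
also holds when $B$ is replaced by a submatrix.
\end{lemma}

\begin{proof}
Let $\eta'=\eta\sin\vartheta$. For every real symmetric $H$, the matrix $R$ is
complex symmetric, $\|R\|\le1/\eta'$, and $\im R_{aa}\le0$.

\emph{Step 1: $\xi_a:=\sum_bS_{ab}R_{bb}$ has variance $O(\delta^2)$.}
Let $W$ be the diagonal matrix formed from row $a$ of $S$, and put
$\alpha_c=\|W^{1/2}Re_c\|$. Then $\sum_c\alpha_c^2\le\|R\|^2\tr W=O(1)$.
Flip the sign of the entry $\{c,d\}$ of $H$, and mark the new quantities with
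primes. The identity $R'-R=R(H'-H)R'$ gives
\[
|\xi_a'-\xi_a|\le2\sqrt{S_{cd}}\,(\alpha_c\alpha_d'+\alpha_d\alpha_c'),\qquad
|\alpha_c'-\alpha_c|+|\alpha_d'-\alpha_d|=O(\delta)(\alpha_c+\alpha_d).
\]
By (F2), the variance is at most a constant times
\[
\E\sum_{c,d}S_{cd}\big(\alpha_c^2\alpha_d^2+\delta^2\alpha_c^4\big)=O(\delta^2).
\]
Here we used $S_{cd}\le\delta^2$ for the first term and $\sum_dS_{cd}\le1$ for
the second.

\emph{Step 2: an approximate equation for $G$.}
Fix a deterministic complex matrix $Y$ with $\|Y\|\le1$. For a pair $\{a,b\}$,
regard $F=(RY)_{ab}+(RY)_{ba}$ as a function of the real variable
$h=H_{ab}=H_{ba}$. Its second derivative is bounded, and $h=\pm\sqrt{S_{ab}}$
with equal probabilities. Hence $\E[hF]=S_{ab}\,\E[dF/dh]+O(\delta S_{ab})$.
Since $dR/dh=R(e_ae_b^T+e_be_a^T)R$, summing over pairs gives
\[
\E\tr(HRY)=\sum_a\E\big[\xi_a(RY)_{aa}\big]
+\sum_{a,b}S_{ab}\,\E\big[R_{ab}(RY)_{ab}\big]+O(\delta n).
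\]
The second sum is at most $\delta^2\,\E\|R\|_F\|RY\|_F=O(\delta^2n)$ in
modulus. By Step 1, the first is $\tr(\Diag(Sg)GY)+O(\delta n)$. Taking $Y=I$
proves the first formula in \eqref{eq:sd}. So far we have used only upper
bounds on the entries and row sums of $S$, so submatrices are covered. Since
$Y$ is arbitrary and $HR=zTR-I$, we also obtain
\begin{equation}\label{eq:dyson}
(zT-\Diag(Sg))\,G=I+Z,\qquad\text{where $Z$ has nuclear norm }O(\delta n).
\end{equation}

\emph{Step 3: the bound.}
Let $y=-\im g\ge0$. Multiply \eqref{eq:dyson} on the left by $G^*$ and take the
imaginary part of the $a$th diagonal entry:
\[
(Ge_a)^*\big(\sin\vartheta\,T+\Diag(Sy)\big)(Ge_a)=y_a+\epsilon_a,\qquad
\sum_a|\epsilon_a|=O(\delta n).
\]
The left side is at least $|g_a|^2(\eta'+(Sy)_a)$. Put $v_a=y_a+\eta'$. Then
$(Sv)_a\le(Sy)_a+\eta'$, so
\[
|g_a|^2\,\frac{(Sv)_a}{v_a}\le1+\frac{|\epsilon_a|}{\eta'}.
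\]
Let $i$ range over the $m$ row indices and $j$ over the $n$ column indices. The
Cauchy--Schwarz inequality gives
\[
\tfrac12|g^TSg|\le
\Big(\sum_{i,j}S_{ij}|g_i|^2\frac{v_j}{v_i}\Big)^{1/2}
\Big(\sum_{i,j}S_{ij}|g_j|^2\frac{v_i}{v_j}\Big)^{1/2}
\le\sqrt{mn}+O(\delta n).\qedhere
\]
\end{proof}

Next we allow the preconditioner to depend on the signs. Call a deterministic
family $\cF_n$ of pairs $(P,Q)$ \emph{small} if the norms are uniformly bounded
and, for each $\eps>0$, the family is covered by $\exp(o(n/\delta^2))$ balls of
radius $\eps$ in the spectral norm. The diagonal pairs of bounded norm form a
small family, since $\exp(O(n))$ balls suffice. The following argument is of
the type in \cite{GZ}.

\begin{lemma}\label{lem:conc}
If $\cF_n$ is small, then almost surely, for every $w\notin[0,\infty)$,
\[
\sup_{(P,Q)\in\cF_n}|\psi_{PBQ}(w)-\E\psi_{PBQ}(w)|\to0 .
\]
In particular, $\mu_B\to\pi_\gamma$ almost surely.
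\end{lemma}

\begin{proof}
We have $2n\psi_{PBQ}(w)=\tr\phi(\Delta^TH\Delta)$ with
$\phi(x)=x^2/(w-x^2)$. Since $\phi''$ is integrable, the real and imaginary
parts of $\phi$ are differences of convex Lipschitz functions. For a convex
Lipschitz function, the corresponding trace is a convex function of the
symmetric matrix and is $O(\sqrt n)$-Lipschitz in the Frobenius norm. It is
therefore a convex $O(\delta\sqrt n)$-Lipschitz function of the signs. By (F3),
for a fixed pair,
\[
\Pr\big(|\psi_{PBQ}(w)-\E\psi_{PBQ}(w)|>\eps\big)
=O\big(e^{-c\eps^2n/\delta^2}\big).
\]
Since $\|B\|_F=\sqrt n$, moving $P,Q$ by $\eps$ changes $\psi_{PBQ}(w)$ by
$O(\eps)$. A union bound over a net and the Borel--Cantelli lemma prove the
claim for a countable dense set of $w$. Equicontinuity extends it to all $w$.
The last statement follows from Lemma~\ref{lem:mom}.
\end{proof}

\subsection{Arbitrary Diagonal Scalings}\label{sec:wild}

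We now assume A2 as well. For a positive diagonal matrix
$T=\Blkdiag(T_1,T_2)$, write $X_T=T_1^{-1/2}BT_2^{-1/2}$. We wish to replace
$T$ by $T+\eta I$, to which Lemma~\ref{lem:res} applies. This requires a
normalization, since $X_T$ is unchanged by $(T_1,T_2)\mapsto(cT_1,T_2/c)$.

Call $T$ \emph{centered} if there are a set $\cI$ of rows and a set $\cJ$ of
columns, with $|\cI|=|\cJ|$, such that the entries of $T$ are at most $1$ on
$\cI\cup\cJ$ and at least $1$ elsewhere. Every scaling has a centered
representation. Indeed, as $c$ increases from $0$ to $\infty$, the set $\cI$
shrinks from all rows to none and $\cJ$ grows from no columns to all. Breaking
ties, this happens one index at a time.

\begin{lemma}\label{lem:sub}
For every $\eps>0$ there is $\tau>0$ such that, almost surely for large $n$,
every square submatrix of $B$ has at most $\eps n$ singular values below
$\tau$.
\end{lemma}

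\begin{proof}
Let the submatrix have rows $\cI$, columns $\cJ$ and singular values
$\sigma_l$. Apply Lemma~\ref{lem:res} to it with $z=i$ and $T=\tau I$. Then
$g=-iy$ with $0\le\tau y_a\le1$. Because the submatrix is square,
\[
\sum_{i\in\cI}\tau y_i=\sum_{j\in\cJ}\tau y_j=\E N,\qquad
N:=\sum_l\frac{\tau^2}{\tau^2+\sigma_l^2}.
\]
Here $|\tr(HR)|\le2n$, so \eqref{eq:sd} gives
$\sum_{\cI\times\cJ}b_{ij}^2y_iy_j\le n+O(\delta n)$.

Suppose that $\E N\ge2\eps n$. Then at least $\eps n$ indices in each of $\cI$
and $\cJ$ have $y_a\ge\eps/\tau$. By A2,
$c(\eps)\eps^2/\tau^2\le1+O(\delta)$. This is false if $\tau$ is chosen small
and $n$ is then large. Hence $\E N<2\eps n$.

Now $N=|\cI|+n\psi_{PBQ}(-\tau^2)$, where $P,Q$ are coordinate projections.
Lemma~\ref{lem:conc} gives $N\le3\eps n$ for all square submatrices at once.
Each singular value below $\tau$ contributes at least $1/2$ to $N$. Replacing
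$\eps$ by $\eps/6$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:reg}
Almost surely, for every $z=e^{i\vartheta}$ with $0<\vartheta\le\pi/2$,
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{T\ \mathrm{centered}}
\big|\psi_{X_T}(z^2)-\psi_{X_{T+\eta I}}(z^2)\big|=0 .
\]
\end{lemma}

\begin{proof}
Fix a rational $\eps>0$ and take $\tau$ from Lemma~\ref{lem:sub}. Constants in
$O(\cdot)$ may depend on $\eps,\tau,\vartheta$, but not on $T$ or $\eta\le1$.
Let $\cK=\cI\cup\cJ$ and $U=T+\eta I$, and let $T'$ be either $T$ or $U$.

The matrix $H_{\cK\cK}$ has at most $2\eps n$ singular values below $\tau$.
Since $\|H_{\cK\cK^c}\|_F^2\le n$, the matrix $H_{\cK\cK^c}$ has at most
$\eps n$ singular values above $\eps^{-1/2}$. So on a subspace of codimension
at most $3\eps n$,
\[
\|H_{\cK\cK}x_\cK\|\ge\tau\|x_\cK\|,\qquad
\|H_{\cK\cK^c}x_{\cK^c}\|\le\eps^{-1/2}\|x_{\cK^c}\|.
\]
Let $x$ be a unit vector in this subspace, and suppose that
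$\zeta:=\|(zT'-H)x\|\le1$. The imaginary part of $x^*(zT'-H)x$ gives
\begin{equation}\label{eq:ward}
\sin\vartheta\,\|T'^{1/2}x\|^2\le\|x\|\,\|(zT'-H)x\| .
\end{equation}
The entries of $T'$ are at least $1$ off $\cK$ and at most $2$ on $\cK$. Hence
$\|x_{\cK^c}\|$ and $\|(T'x)_\cK\|$ are $O(\sqrt\zeta)$. The rows in $\cK$ now
give
\[
\tau\|x_\cK\|\le\zeta+\|(T'x)_\cK\|+\eps^{-1/2}\|x_{\cK^c}\|=O(\sqrt\zeta).
\]
Thus $1=\|x\|=O(\sqrt\zeta)$, so $zT'-H$ is bounded below on the subspace.
Inequality \eqref{eq:ward} holds for every $x$. It follows that all but
$3\eps n$ singular values of $T'^{1/2}R_{T'}$ are $O(1)$. The same holds for
$T^{1/2}R_U$ and for the transposes of these matrices.

Put $M_T=T^{1/2}R_TT^{1/2}=(zI-T^{-1/2}HT^{-1/2})^{-1}$, which has norm at most
$1/\sin\vartheta$. We have
\[
M_U-M_T=(U^{1/2}-T^{1/2})R_UU^{1/2}+T^{1/2}R_U(U^{1/2}-T^{1/2})
-z\eta\,T^{1/2}R_UR_TT^{1/2},
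\]
and $\|U^{1/2}-T^{1/2}\|\le\sqrt\eta$. So all but $12\eps n$ singular values of
$M_U-M_T$ are $O(\sqrt\eta)$, and the others are at most $2/\sin\vartheta$.
Finally, $\tr(HR_T)=z\tr M_T-(m+n)$. By \eqref{eq:trace}, the difference in the
statement is at most $12\eps/\sin\vartheta+O(\sqrt\eta)$. Let $\eta\to0$, and
then $\eps\to0$.
\end{proof}

\subsection{Optimality and Uniqueness}\label{sec:opt}

We can now state and prove the main result.

\begin{theorem}[Average-case optimality of balancing]\label{thm:main}
Let $A$ have independent random signs, and let its balanced form $B$ satisfy
A1. Fix $k\ge1$, and let $\rho_k$ be given by \eqref{eq:rho}.
\begin{enumerate}
\item[(a)] $\cE_k(B)\to\rho_k$ in probability.
\item[(b)] If A2 holds, then almost surely
\[
\liminf_{n\to\infty}\ \inf_{C,D\succ0\ \mathrm{diagonal}}\cE_k(CBD)\ \ge\ \rho_k .
\]
\item[(c)] If A2 holds, then the following is true almost surely. Suppose that
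positive diagonal $C_n,D_n$ satisfy $\cE_k(C_nBD_n)\to\rho_k$ along a
subsequence. Then $C_n$ and $D_n$ can be multiplied by scalars so that, along
that subsequence and for each $\eps>0$, all but $o(n)$ of their diagonal
entries lie in $[1-\eps,1+\eps]$.
\item[(d)] Let $\cF_n$ be a small family of pairs of invertible matrices, not
necessarily diagonal, with uniformly bounded inverses. Then almost surely
\[
\liminf_{n\to\infty}\ \inf_{(P,Q)\in\cF_n}\cE_k(PBQ)\ \ge\ \rho_k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the identity $\psi_X(re^{i\theta})=\psi_{X/\sqrt r}(e^{i\theta})$.

(b) The matrices $X_{T+\eta I}$ come from a small family. By \eqref{eq:trace}
and Lemmas~\ref{lem:res} and~\ref{lem:conc},
\[
\limsup_n\ \sup_T|\psi_{X_{T+\eta I}}(e^{i\theta})|\le\gamma^{-1/2}.
\]
Lemma~\ref{lem:reg} gives the same bound with $\eta=0$. If $X$ is a diagonal
scaling of $B$, then so is $X/\sqrt r$. Thus, almost surely, the spectral laws
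of every sequence of diagonal scalings are $\gamma$-bounded. Apply
Proposition~\ref{prop:stable}.

(d) Fix $r_0>0$. The pairs $(P/\sqrt r,Q)$ with $r\ge r_0$ form a small family.
So Lemmas~\ref{lem:res} and~\ref{lem:conc} give the required bound on
$\psi_{PBQ}(re^{i\theta})$ for $r\ge r_0$. The singular values of $PBQ$ are at
least a constant multiple of those of $B$. Hence, for $r<r_0$,
\[
|1+\psi_{PBQ}(re^{i\theta})|
\le\int\frac{r}{|re^{i\theta}-\lambda|}\,d\mu_{PBQ}
=O\Big(\int\frac{r_0}{r_0+\lambda}\,d\mu_B\Big).
\]
The last integral tends to zero as $n\to\infty$ and then $r_0\to0$. Since
$1\le\gamma^{-1/2}$, the laws are again $\gamma$-bounded, and
Proposition~\ref{prop:stable} applies.

(a) Let $p$ be the minimizer for $\pi_\gamma$. Then
$\cE_k(B)\le\int p^2d\mu_B$. The expectation of the right side tends to
$\rho_k$ by Lemma~\ref{lem:mom}. Together with (d) for the single pair $(I,I)$,
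this gives convergence in probability.

(c) We work along the subsequence. By Proposition~\ref{prop:stable}, we can
normalize $C_n,D_n$ so that $T=\Blkdiag(C_n^{-2},D_n^{-2})$ is centered and
$\mu_{X_T}\to\pi_\gamma$. We must show that most entries $t_a$ of $T$ are close
to $1$. Below, $o_\eta(1)$ denotes a quantity whose upper limit in $n$ tends to
zero with $\eta$.

Fix $\eta>0$ and let $\nu$ be a limit point of the spectral laws of
$X_{T+\eta I}$. Increasing $T$ decreases all singular values, so $\nu$ is
stochastically dominated by $\pi_\gamma$. In particular, $\nu$ is supported in
$[0,4]$ and $m_2(\nu)\le1+\gamma$. Lemma~\ref{lem:reg} with $z=i$ gives
$\int\frac{\lambda}{1+\lambda}\,d(\pi_\gamma-\nu)=o_\eta(1)$. The integrand has
derivative at least $1/25$ on $[0,4]$, so domination yields
$m_1(\nu)\ge1-o_\eta(1)$.

Put $x_a=1/(t_a+\eta)$, and let $r_i,c_j$ be the row and column sums of the
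matrix $(x_ib_{ij}^2x_j)$. By Lemma~\ref{lem:conc}, the expected spectral laws
for these fixed scalings also converge to $\nu$. By Lemma~\ref{lem:mom}, so do
their moments. Consequently
\begin{equation}\label{eq:marg}
\frac1n\sum_i\Big(r_i-\frac nm\Big)^2+\frac1n\sum_j(c_j-1)^2
\ \longrightarrow\ m_2(\nu)-(1+\gamma)\big(2m_1(\nu)-1\big)=o_\eta(1).
\end{equation}

For a threshold $s>0$, let $\cI_s$ be the set of rows with $x_i>s$, and let
$\cJ_s$ be the set of columns with $1/x_j>s$. Then
\begin{equation}\label{eq:cut}
\sum_{\cI_s\times\cJ_s^c}b_{ij}^2(x_ix_j-1)
+\sum_{\cI_s^c\times\cJ_s}b_{ij}^2(1-x_ix_j)
=\sum_{\cI_s}\Big(r_i-\frac nm\Big)-\sum_{\cJ_s}(c_j-1).
\end{equation}
Every term on the left is nonnegative. By \eqref{eq:marg}, the right side is at
most $o_\eta(1)\,n$.

Suppose that, infinitely often, $\eps n$ rows have $t_i\le1-\eps$. Since $T$ is
centered, $\eps n$ columns have $t_j\le1$. For small $\eta$ and $s=1+\eta$, this
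block lies in $\cI_s\times\cJ_s^c$, and $x_ix_j\ge1+\eps/2$ on it. By A2, the
left side of \eqref{eq:cut} is at least $c(\eps)\eps n/2$. This is a
contradiction for small $\eta$. The same argument, with $s=1-\eps+\eta$,
excludes $\eps n$ columns with $t_j\le1-\eps$. So for each $\eps>0$ only $o(n)$
entries of $T$ lie below $1-\eps$.

Finally, put $u_a=\min(1,1/t_a)$. Since $x_a\le1/\eta$, the exceptional rows
and columns carry mass $o(n)$, and we obtain
\[
(1-o_\eta(1))\,n\le\sum_{i,j}x_ib_{ij}^2x_j\le\sum_{i,j}u_ib_{ij}^2u_j+o(n).
\]
The last sum does not depend on $\eta$. Since $B$ is balanced, it is at most
$n$ times the average of $u$ over the rows, and also at most $n$ times the
average over the columns. Both averages therefore tend to $1$. So only $o(n)$
entries of $T$ exceed $1+\eps$.
\end{proof}

\begin{remark}
Part (d) covers block diagonal preconditioners of $B$ with bounded block sizes,
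and preconditioners with $o(n/(\delta^2\log n))$ nonzeros in arbitrary
positions. It also covers their inverses and products of boundedly many of
them. In each case the condition numbers must stay bounded. For dense matrices
with $\delta^2=O(1/n)$, this allows $o(n^2/\log n)$ nonzeros.

If normalizing the columns of $A$ already equalizes its row norms, then $B^TB$
is the Jacobi scaling of $A^TA$. Parts (a) and (b) then show that Jacobi is
asymptotically the best diagonal preconditioner for conjugate gradients on the
normal equations.
\end{remark}

\begin{remark}
Condition A2 cannot be dropped from (b). Take $m=n$ and a block tridiagonal $B$
with $l\ge3$ blocks of equal size. Let each off-diagonal block be a diagonal
sign matrix times $n^{-1/2}$. Let each diagonal block have entries of one
absolute value, chosen to balance $B$. Then A1 holds. Multiply block row $j$ by
$L^{-j}$ and block column $j$ by $L^j$. As $L\to\infty$, the result, divided by
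$Ln^{-1/2}$, tends to a partial isometry of rank $n(1-1/l)$. So the infimum of
$\cE_1$ over scalings is at most $1/l<\rho_1$.
\end{remark}

\subsection{$\omega$ as a Lower Bound on the Iteration Count}\label{sec:pred}

For a law $\mu$, put $\omega(\mu)=m_1(\mu)\exp(-\int\log\lambda\,d\mu)$. Since
$\int\log\lambda\,d\pi_1=-1$, we have $\omega(\pi_1)=e$.

\begin{theorem}\label{thm:omega}
Let $\gamma=1$. Almost surely the following holds for every sequence $X_n$ of
preconditioned matrices covered by Theorem~\ref{thm:main}(b) or (d). Suppose
that $\mu_{X_n}\to\mu$. Suppose also that the symmetric law of
$\pm\sqrt\lambda$ under $\mu$ has support $[-s,s]$ and a density $\varphi$ that
is continuous and positive on $(-s,s)$. Then $\liminf_n\cE_k(X_n)\ge V_k(\mu)$
for every $k$, and
\[
\lim_{k\to\infty}\frac{V_k(\mu)}{\rho_k}=\frac{\pi s\varphi(0)}2
\ \ge\ \sqrt{\frac{\omega(\mu)}{\omega(\pi_1)}} .
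\]
\end{theorem}

\begin{proof}
The laws $\nu_n$ in \eqref{eq:nu} converge to $\mu$. After restriction to
$[0,s^2+1]$, their moment matrices converge to the positive definite moment
matrix of $\mu$. This proves the first claim. By symmetry, $V_k(\mu)$ is the
Christoffel function of degree $2k$ of $\varphi$ at the origin. So (F4) gives
$kV_k(\mu)\to\pi s\varphi(0)/2$.

The law $\mu$ satisfies \eqref{eq:schur}, so Lemma~\ref{lem:kernel} applies.
For almost every $t\in[0,4]$, the law $\mu_t$ is supported in $[0,s^2]$ and has
mean $m_1(\mu)t$. Hence $m_1(\mu)\le s^2/4$.

Let $a=(\pi\varphi(0))^2$. As $u\downarrow0$,
\[
1+\psi_\mu(-u)=\int\frac{u}{u+x^2}\,\varphi(x)\,dx\sim\sqrt{au},
\qquad\text{so}\qquad -f(-u)\sim au .
\]
By (F1) applied to $-1/f$, the function $u\mapsto-u/f(-u)$ is nondecreasing.
Thus $-f(-u)\le au$ for all $u>0$. Since $\psi_\mu=\psi_{\pi_1}\circ f$,
\[
\int\frac\lambda{\lambda+u}\,d\mu(\lambda)\ \ge\
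\int\frac{t/a}{t/a+u}\,d\pi_1(t).
\]
Now use the identity
$\log\lambda=\int_0^\infty\big(\frac\lambda{\lambda+u}-\frac1{1+u}\big)\frac{du}u$.
It gives $\int\log\lambda\,d\mu\ge-1-\log a$. Therefore
$\omega(\mu)\le e\,as^2/4$, as required.
\end{proof}

Thus, in the limit $n\to\infty$, a small mean squared error $\eps$ takes about
$1/\eps$ steps after balancing. Under the competing scaling it takes at least
about $\sqrt{\omega(\mu)/e}\,/\eps$ steps.

\section{$\kappa$-Optimal Two-Sided Scaling}\label{sec:kappa}

Theorem~\ref{thm:main} leaves open whether minimizing $\kappa$ leads to
essentially the same scaling as minimizing $\omega$. We show that it does not
for square Gaussian matrices. First we check that Gaussian matrices fit the
model.

\begin{lemma}\label{lem:gauss}
Let $A$ have independent centered Gaussian entries whose variances lie between
two positive constants. Almost surely, its absolute values satisfy A1 and A2.
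Given the absolute values, the signs are independent and uniform.
\end{lemma}

\begin{proof}
The last statement is clear. By standard tail bounds, the following hold almost
surely for large $n$:
\begin{itemize}
\item all $a_{ij}^2$ are $O(\log n)$;
\item in each row and column, the average of $a_{ij}^4$ is $O(1)$;
\item for each fixed $\eps>0$, any $\eps n$ of the $a_{ij}^2$ in one row or
column sum to at least a constant times $n$.
\end{itemize}
A matrix without zero entries can be balanced. Write
$b_{ij}^2=x_ia_{ij}^2y_j/n$, with the median of the $y_j$ equal to $1$. The row
sums give $x_i=O(1)$. For a column with $y_j\le1$, the Cauchy--Schwarz
inequality shows that the average of $x_i^2$ is bounded below. So a fixed
fraction of the $x_i$ are bounded below, and the column sums give $y_j=O(1)$.
Using the row and column sums once more, all $x_i$ and $y_j$ are bounded below.
Conditions A1 and A2 follow.
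\end{proof}

\begin{theorem}\label{thm:kappa}
Let $A$ be $n\times n$ with independent $N(0,1/n)$ entries, and let $\kappa_*$
be the infimum of $\kappa(CAD)$ over positive diagonal $C,D$. For every $k\ge1$
and $\eps>0$ there is $c>0$ such that, for large $n$, the following holds with
probability at least $1-\eps$. For all positive diagonal $C,D$,
\[
\kappa(CAD)\le(1+c)\kappa_*\quad\Longrightarrow\quad
\cE_k(CAD)\ge\frac1{k+1}+c .
\]
In contrast, the $\omega$-optimal scaling has $\cE_k\to1/(k+1)$ in probability.
\end{theorem}

\begin{proof}
The last statement is Theorem~\ref{thm:main}(a) with Lemma~\ref{lem:gauss}. Let
$w_1,\dots,w_{2n}$ be the norms of the rows and columns of $A^{-1}$. Given the
singular values, the singular vectors are Haar distributed, so the conditional
mean of $w_a^4$ is at most $3\|A^{-1}\|_F^4/n^2$. By (F5) and Markov's
inequality, there is $K$ such that, with probability at least $1-\eps/2$,
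\begin{equation}\label{eq:event}
\|A^{-1}\|_F^2\le K\|A^{-1}\|^2,\qquad \sum_aw_a^4\le K\|A^{-1}\|^4/n .
\end{equation}

\emph{Step 1: on \eqref{eq:event}, a scaling reduces $\kappa$ by a constant
factor.} Let $L=\lceil4K\rceil$, and let $U$ hold the left singular vectors for
the $L$ smallest singular values of $A$. Let $\cI$ be the set of rows of $U$
with squared norm at most $1/(16n)$. Since $U$ can be generated by
orthonormalizing $L$ Gaussian vectors,
$|\cI|/n\to\alpha:=\Pr(\chi^2_L\le1/16)>0$ in probability. Let $W$ be the
coordinate projection onto $\cI$, and put $C=(I+W)^{-1/2}$.

Write $W$ in the basis of left singular vectors, split into $U$ and its
complement. A positive semidefinite matrix with two diagonal blocks is at most
twice its block diagonal part. The first block has norm at most $|\cI|/(16n)$.
By \eqref{eq:event}, $A^{-1}$ has squared norm at most $\|A^{-1}\|^2/4$ on the
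complement. Hence
\[
\|(CA)^{-1}\|^2=\|A^{-1}(I+W)A^{-T}\|
\le\|A^{-1}\|^2\max\Big\{1+\frac{|\cI|}{8n},\ \frac34\Big\}.
\]

To bound $\|CA\|$, condition on $U$. Let $P=I-UU^T$, and let $A'$ be a copy of
$A$ that is independent of $U$. On the range of $P$, both $AA^T$ and
$PA'A'^TP$ have Haar eigenvectors that are independent of their eigenvalues. By
(F5), both ordered spectra are uniformly within $o(1)$ of the quantiles of
$\pi_1$. So the two matrices can be coupled to differ by $o(1)$ in norm, in
probability. By (F6),
\[
\|CA\|\le\|CP\|+\frac{\|CP\|_F}{\sqrt n}+o(1)
\le1+\sqrt{1-\alpha/2}+o(1)\le2(1-\alpha/8)+o(1).
\]
Since $\|A\|\to2$, on \eqref{eq:event} we obtain
\begin{equation}\label{eq:gain}
\kappa_*\le\kappa(CA)\le\big(1-\alpha/16+o(1)\big)\,\kappa(A).
\end{equation}

\emph{Step 2: nearly constant scalings do not.}
Suppose that each of $C,D$ has all but $\theta n$ entries in
$[1-\theta,1+\theta]$. Delete the exceptional rows and columns. Interlacing
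gives
\[
\|CAD\|\ge(1-\theta)^2\sigma_{\lfloor2\theta n\rfloor+1}(A).
\]
For small $\theta$ and large $n$, this is close to $2$. By \eqref{eq:event} and
the Cauchy--Schwarz inequality, the part deleted from $A^{-1}$ has Frobenius
norm at most $(2K\theta)^{1/4}\|A^{-1}\|$. Therefore
\[
\|(CAD)^{-1}\|\ge(1+\theta)^{-2}\big(1-(2K\theta)^{1/4}\big)\|A^{-1}\| .
\]
Fix $\theta$ so small that these bounds imply
$\kappa(CAD)\ge(1-\alpha/32)\kappa(A)$.

\emph{Step 3: fast scalings are nearly constant.}
By (F5) and Theorem~\ref{thm:main}(b), $\cE_k(A)\to\rho_k$ almost surely.
Theorem~\ref{thm:main}(c), applied to $A$ as a scaling of $B$, shows that the
balancing factors are asymptotically constant outside $o(n)$ entries. So (c)
also holds with $A$ in place of $B$.

It follows that, almost surely, there are $c'>0$ and $n_0$ with the following
property. For $n\ge n_0$, every scaling with $\cE_k(CAD)<\rho_k+c'$ satisfies
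the hypothesis of Step 2 after multiplication by scalars. Otherwise we could
select a subsequence contradicting (c). With probability at least $1-\eps/4$,
we may take $c'$ and $n_0$ to be deterministic. By Step 2 and \eqref{eq:gain},
all these scalings have $\kappa(CAD)>(1+\alpha/64)\kappa_*$, outside an event of
total probability at most $\eps$. Take $c=\min(c',\alpha/64)$.
\end{proof}

\section{Conclusion}

For large well-spread matrices with random signs, we have identified the
two-sided diagonal scaling that minimizes the average LSQR error at every fixed
step. It is Sinkhorn--Knopp balancing, which for square matrices is the
$\omega$-optimal scaling. For square Gaussian matrices, minimizing $\kappa$
gives a strictly larger error. The proof shows why: $\kappa$ can be reduced by
adapting to a few singular vectors, and doing so distorts the bulk of the
spectrum, which governs the error.

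The results are asymptotic, and we have not supplemented them with numerical
experiments. They do not cover step numbers that grow with $n$, matrices with a
bounded number of nonzeros per row, structured sign patterns, or errors
measured in the norm of the unscaled system. We also do not know whether a
method that changes its diagonal scaling at every step can improve on $\rho_k$.

\appendix
\section{Technical Results from the Literature}\label{app}

\begin{itemize}
\item[(F1)] \cite{KK} Let $F$ be analytic off $[0,\infty)$, with $\im F\ge0$ in
the upper half-plane and $F\ge0$ on the negative axis. Then
$F(w)=c+\int(\lambda-w)^{-1}d\tau(\lambda)$ for some $c\ge0$ and some positive
measure $\tau$ on $[0,\infty)$.

\item[(F2)] (Efron--Stein; see \cite{BLM}.) A function $F$ of independent
uniform signs has variance at most $\frac14\sum_j\E|F-F^{(j)}|^2$, where
$F^{(j)}$ is its value with sign $j$ flipped.

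\item[(F3)] (Talagrand; see \cite{BLM,GZ}.) A convex $L$-Lipschitz function $F$
of independent uniform signs satisfies $\Pr(|F-\E F|>t)\le c_1e^{-c_2t^2/L^2}$,
with absolute constants $c_1,c_2>0$.

\item[(F4)] \cite{MNT,Totik} Let $\varphi$ be a probability density on $[-s,s]$
that is continuous and positive in the interior. Then
$N\min_{p\in\Pi_N}\int p^2\varphi\,dx\to\pi s\varphi(0)$ as $N\to\infty$.

\item[(F5)] Let $A$ be $n\times n$ with independent $N(0,1/n)$ entries. Almost
surely $\mu_A\to\pi_1$ and $\|A\|\to2$, also after deleting a fixed number of
rows \cite{BS}. The variables $n\sigma_{\min}(A)$ converge in law
\cite{Edelman}. For an absolute constant $c$,
$\Pr(\sigma_{n-l+1}(A)\le tl/n)\le(ct)^{l^2}$ when $l\le n/2$ \cite{Szarek}.
Summing over $l$ shows that $\|A^{-1}\|_F/\|A^{-1}\|$ is bounded in
probability.

\item[(F6)] (Chevet--Gordon and Gaussian concentration; see \cite{DS}.) For the
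same $A$ and deterministic $Y$ of bounded norm,
$\|YA\|\le\|Y\|+\|Y\|_F/\sqrt n+o(1)$ in probability, uniformly in $Y$.
\end{itemize}

\end{document}
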